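# Sharp Thresholds for Posterior Consistency and Rapid Mixing in High-dimensional Parent Selection, with a Matching Conditional Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting the parents of one node in a Gaussian directed acyclic graph (DAG) model with known ordering. The covariance matrix has condition number at most a fixed $\kappa>1$. The node has at most $s$ parents, whose squared coefficients are at least $r\log p/n$. Both $\log n/\log p$ and $s\log p/n$ are assumed to be small.

The empirical sparse Cholesky posterior of Lee, Lee and Lin (2019) is known to be selection consistent when $r$ exceeds a multiple of $\kappa$. We show that its Metropolis–Hastings sampler needs exactly one more factor of $\kappa$. Suppose that the prior penalty is strong enough, the model size is capped at a small multiple of $n/\log p$, and $s\to\infty$. Then consistency has the sharp threshold $r=\lambda\kappa$ and polynomial-time mixing has the sharp threshold $r=\lambda\kappa^2$, where $\lambda>2$ is explicit in the hyperparameters.

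The best estimator has threshold $2\kappa$, and a local search succeeds in polynomial time above $2\kappa^2$. For $s=\lfloor n^\xi\rfloor$ with $1/2<\xi<1$, no polynomial-time method can lower $2\kappa^2$ unless sparse principal component analysis with a negative spike is easy. An unconditional lower bound for low-degree polynomials holds at the same constant.

*Keywords:* DAG model, beta-min condition, condition number, mixing time, statistical–computational gap.

## 1. Introduction

Bayesian methods for learning dependence in high-dimensional data are usually justified by showing that the posterior concentrates on the true model. In practice the posterior is explored by a Markov chain. It is therefore important to know whether the conditions for concentration also allow the true model to be found.

Consider $n$ independent observations from $N_p(0,\Omega^{-1})$, and write $\Omega=(I_p-A)^TD^{-1}(I_p-A)$ with $A$ strictly lower triangular and $D$ diagonal. The support of the $j$th row of $A$ is the parent set of node $j$. Lee, Lee and Lin (2019), henceforth LLL, proposed the empirical sparse Cholesky (ESC) prior for this model and sampled each parent set by a Metropolis–Hastings algorithm. They proved strong model selection consistency when the eigenvalues of $\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ and

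$$
\min_{a_{jl}\ne0}a_{jl}^2\ \ge\ \frac{16\,C_{\rm bm}}{\alpha(1-\alpha)(1-2\epsilon_0)^2}\cdot\frac{\kappa\log p}{n},\qquad \kappa=\epsilon_0^{-2}. \tag{1.1}
$$

Here $\alpha$ is the power of the likelihood and $C_{\rm bm}$ is a constant. Condition (1.1) involves only the first power of the condition number $\kappa$. We ask how far its constant can be lowered for a given node, and whether a feasible algorithm can attain the first power.

On the statistical side, the optimal order of the signal in a single regression is known (Wainwright, 2009; Gao and Aragam, 2025). On the sampling side, Yang, Wainwright and Jordan (2016) and Zhou and Chang (2023) gave sufficient conditions for rapid mixing. The former also showed by example that concentration alone does not imply it. These results do not locate the mixing threshold.

The known computational barriers concern other regimes. Gao and Aragam (2025) use worst-case fixed designs with polynomially small restricted eigenvalue. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) derive hardness of prediction from negatively spiked sparse principal component analysis, using Gaussian designs whose condition number diverges. Lin, Mirrokni and Woodruff (2026) study the condition number in worst-case sparse least squares optimization. For isotropic designs, the conjectured hard regime has $n\lesssim s\log p$ (Gamarnik and Zadik, 2022; Bandeira et al., 2022).

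In this paper the condition number is any fixed $\kappa>1$, and $n$ is much larger than $s\log p$. We treat one node, write its beta-min level as $r\log p/n$, and assume that $\log n/\log p$ is small. Let $c_2$ be the exponent of the prior penalty and put $\lambda=2(1+c_2)/\alpha$. Under Condition (D) of Section 3, the critical values of $r$ are as follows.

| Task | Further assumptions | Critical $r$ |
|---|---|---|
| Selection by any estimator | none | $2\kappa$ |
| Consistency of the ESC posterior | $c_2>\alpha$ | $\lambda\kappa$ |
| Polynomial mixing of its sampler | $c_2>\alpha$, $s\to\infty$, size cap $\asymp n/\log p$ | $\lambda\kappa^2$ |
| Polynomial-time selection | $s^2\log p/n$ small | $2\kappa$ |
| Polynomial-time selection | $s=\lfloor n^\xi\rfloor$ with $\frac12<\xi<1$, $p$ a large power of $n$, Hypothesis (NS) | $2\kappa^2$ |

The third and fifth rows are the main contributions. The third is unconditional, and its lower bound applies to matrices satisfying all the assumptions of LLL. The fifth rests on an average-case reduction that loses nothing in the constant. To our knowledge, it is the first evidence for a statistical–computational gap in Gaussian variable selection at every fixed $\kappa>1$ with $n\gg s\log p$.

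Section 2 introduces the model, the posterior and the parameter class. Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2. Preliminaries

### 2.1. Norms and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the vector $\ell_1$ and maximum norms. The indicator vector of a set $H$ is $1_H$. For a data matrix $X$, the columns indexed by $S$ form $X_S$, and $P_S$ is the orthogonal projection onto their span. For a covariance matrix, $\Sigma_T$ denotes a principal submatrix. Throughout, $L=\log p$. Running times count real arithmetic operations and random draws.

### 2.2. Gaussian DAG Models

We select the parents of the last node. Let $\Sigma=\Omega^{-1}$, and write the $n\times p$ data matrix as $\mathbf X=(X,Y)$, where $Y$ is the last column. Then

$$
Y=Xa+\varepsilon,\qquad \varepsilon\sim N_n(0,dI_n)\ \text{ independently of }X,
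$$

where $a=(a_{p1},\dots,a_{p,p-1})^T$ and $d=D_{pp}$. The parent set is $S_0=\{l:a_l\neq0\}$. Put $\mathrm{RSS}(S)=\|(I-P_S)Y\|^2$. Probability and expectation under the true matrix are denoted by $\mathbb P_0$ and $\mathbb E_0$.

### 2.3. The ESC Posterior and Its Sampler

The ESC posterior factorizes over the nodes. Its marginal for the last parent set is

$$
\pi(S)\ \propto\ \binom{p-1}{|S|}^{-1}\Big\{c_1p^{c_2}(1+\alpha/\gamma)^{1/2}\Big\}^{-|S|}\,\mathrm{RSS}(S)^{-(\alpha n+\nu_0)/2},\qquad |S|\le R. \tag{2.1}
$$

We fix $\alpha\in(0,1)$, $c_1,c_2,\gamma>0$ and $\nu_0\ge0$, and define

$$
\lambda=2(1+c_2)/\alpha .
$$

This number can be made arbitrarily close to $2$. Condition (P) of LLL requires $c_2\ge2$ and, for large $n$, sets $R=\lfloor c_3n/\log p\rfloor$ with a small constant $c_3$.

The sampler of LLL proposes a uniformly chosen addition or a uniformly chosen deletion, each with probability $1/2$, and applies the Metropolis–Hastings rule. We use its lazy version. Its mixing time $t_{\rm mix}$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every initial state.

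By *local search* we mean the following algorithm. Start at the empty set. While some addition, deletion or swap of one variable increases $\pi$, make the move with the largest increase.

### 2.4. Parameter Class

Fix $0<\epsilon_0<1$ and $r>0$, and put $\kappa=\epsilon_0^{-2}$ and $\beta^2=rL/n$. We use the labels of LLL for four conditions.

- **(A1)** The eigenvalues of $\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$.
- **(A2)** Each row of $A$ has at most $s$ nonzero entries.
- **(A3)** Each nonzero entry of $A$ has absolute value at least $\beta$.
- **(A4)** Each column of $A$ has at most $s$ nonzero entries.

Let $\mathcal V_p$ consist of the matrices satisfying (A1) for which (A2) and (A3) hold in the last row. Let $\mathcal V_p^*\subset\mathcal V_p$ be the subclass in which (A2) and (A4) hold throughout. Upper bounds are proved on $\mathcal V_p$ and lower bounds on $\mathcal V_p^*$.

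Multiplying the data by a constant changes neither $A$ nor $\pi$. In the proofs we may therefore replace $[\epsilon_0,\epsilon_0^{-1}]$ by any known interval whose endpoints have ratio at most $\kappa$.

## 3. Main Results

**Condition (D).** The integers $p$, $R$ and $s\ge1$, which depend on $n$, satisfy

$$
\max\Big\{\frac{\log n}{\log p},\ \frac{R\log p}{n},\ \frac sR\Big\}\le\delta^2 .
$$

Each theorem and proposition below is to be read as follows. There is a $\delta>0$, depending only on $\kappa$, $r$ and the hyperparameters, such that the conclusion holds as $n\to\infty$ along every sequence satisfying (D). "With high probability" means with probability tending to one, uniformly over the class considered.

For example, (D) holds if $p\ge n^{1/\delta^2}$, $s\log p=o(n)$, and $R$ is chosen as in Condition (P) with $c_3\le\delta^2$.

### 3.1. Thresholds for Model Selection Consistency

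The first theorem provides the statistical benchmark.

**Theorem 3.1 (Statistical thresholds).** *Assume Condition (D).*

1. *If $r>\lambda\kappa$, then with high probability on $\mathcal V_p$ the unique mode of $\pi$ is $S_0$. If also $c_2>\alpha$, then $\sup_{\mathcal V_p}\mathbb E_0\,\pi(S\ne S_0)\to0$.*
2. *If $r<\lambda\kappa$, then $\inf_{\mathcal V_p^*}\mathbb E_0\,\pi(S_0)\to0$.*
3. *If $r<2\kappa$, then $\inf_{\mathcal V_p^*}\mathbb P_0(\widehat S=S_0)\to0$ for every estimator $\widehat S$.*

Taking $\lambda$ close to $2$ shows that the minimax threshold is $2\kappa$. Thus the power of $\kappa$ in (1.1) is optimal, while the factor $(1-\alpha)^{-1}$ is unnecessary for a given node. The constants refer to one node; we do not determine those for recovering all rows simultaneously.

### 3.2. The Threshold for Rapid Mixing

**Theorem 3.2 (Local search and rapid mixing).** *Assume Condition (D) and $r>\lambda\kappa^2$. There is a constant $C$ such that the following hold with high probability on $\mathcal V_p$.*

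1. *Local search returns $S_0$ after at most $Cn$ moves.*
2. *If $c_2>\alpha$, then $t_{\rm mix}\le\exp(Cn/R)$. This is polynomial in $p$ when $R\asymp n/\log p$.*

Each move requires at most $p(R+1)$ least squares fits. Hence every $r>2\kappa^2$ is attainable in polynomial time.

**Theorem 3.3 (Slow mixing).** *Assume Condition (D), $r<\lambda\kappa^2$, $c_2>\alpha$ and $s\to\infty$. There are a constant $c>0$ and matrices in $\mathcal V_p^*$ with $|S_0|=s$ for which the following holds with high probability. Let $(S^{(t)})$ be any Markov chain that leaves $\pi$ invariant, starts at the empty set, and adds at most $\delta s/2$ variables per step. Then, for all $t_0\ge1$,*

$$
\Pr\Big(\max_{t\le t_0}|S^{(t)}|\ge\delta s/2\ \Big|\ \mathbf X\Big)\le t_0\,p^{-cs}.
$$

*In particular, $t_{\rm mix}\ge p^{cs}/4$ if $\lambda\kappa<r<\lambda\kappa^2$. If $s^2\log p\le\delta^2n$, these matrices satisfy (A1)–(A4) in full.*

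The transition kernel may depend on the data and need not be reversible. Swap moves and locally informed proposals are therefore covered.

**Remark 3.1.** Take $c_2\ge2$ and $C_{\rm bm}>c_2+2$. For small $\epsilon_0$, the value of $r$ in (1.1) lies strictly between $\lambda\kappa$ and $\lambda\kappa^2$. Let $c_3$ be small, let $p$ be a large power of $n$, and let $s=\lfloor n^{1/3}\rfloor$. Then all hypotheses of Theorems 3.1, 3.2 and 3.6 of LLL hold for the matrices above. Yet their sampler has mixing time at least $\exp(c'n^{1/3}\log n)$ for some $c'>0$. The bound uses the empty initial state and does not exclude a good initialization by another method.

### 3.3. Computational Lower Bounds

We next ask whether another algorithm can improve on local search. In the *negative spike problem* $\mathrm{NS}(n,q,s,\theta)$, a set $H$ is drawn uniformly from the $s$-subsets of $\{1,\dots,q\}$. One observes $n$ independent vectors from

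$$
N_q\big(0,\ I_q-\theta s^{-1}1_H1_H^T\big)
$$

and must recover $H$.

**Hypothesis (NS).** For fixed $\theta\in(0,1)$ and $\xi\in(1/2,1)$, no randomized polynomial-time algorithm solves $\mathrm{NS}(n,n^2,\lfloor n^\xi\rfloor,\theta)$ with probability tending to one.

This unproved hypothesis is a form of the conjectured $n\gtrsim s^2$ barrier for sparse principal components. Versions with a negative spike were studied by Brennan and Bresler (2020), Ding et al. (2021), Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). We need only a fixed $\theta$.

**Theorem 3.4 (Reduction).** *Assume Condition (D), $r<2\kappa^2$ and $s\le q\le p^{\delta^2}$. There is a $\theta\in(0,1)$, depending only on $r$ and $\kappa$, with the following property. Any estimator $\widehat S$ yields, with one call and $O(np)$ further operations, an algorithm for $\mathrm{NS}(n,q,s,\theta)$ whose success probability is at least*

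$$
\inf_{\mathcal V_p^*}\mathbb P_0(\widehat S=S_0)-o(1).
$$

*Consequently, under Hypothesis (NS), no polynomial-time estimator is uniformly selection consistent on $\mathcal V_p^*$ when $s=\lfloor n^\xi\rfloor$, $1/2<\xi<1$, and $p=n^b$ for a fixed integer $b\ge2/\delta^2$.*

The use of a negatively spiked design comes from Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). The sharp constant comes from a different construction of the response. We hide the $q$ given columns among many noise columns and correlate all $q$ of them with a fresh response, which requires no knowledge of $H$. Below $2\kappa^2$, the unwanted correlations outside $H$ are statistically undetectable.

The next result uses no hypothesis. A consistent selector can test whether the node has any parents. We show that low-degree polynomials cannot separate these two cases, even with arbitrary processing of the marginal covariances.

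**Theorem 3.5 (Low-degree lower bound).** *Assume Condition (D) and $r<2\kappa^2$. There are a data law $Q$ from $\mathcal V_p^*$ with $S_0=\emptyset$, and a mixture $P$ of data laws from $\mathcal V_p^*$ with $|S_0|=s$, such that*

$$
|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\,\max\{\mathrm{Var}_P f,\ \mathrm{Var}_Q f\}^{1/2}.
$$

*The bound is uniform over all square-integrable $f$ that are polynomials in the entries of $X$ of degree at most*

$$
D_*=\lfloor\delta^2(s\log p)^2/n\rfloor,
$$

*with coefficients that may be arbitrary measurable functions of $(Y,X^TY)$.*

Failure at degrees much larger than $\log p$ is commonly taken as evidence, though not proof, of computational hardness. Here $D_*/\log p\to\infty$ exactly when $s^2\log p/n\to\infty$. This restriction on $s$ cannot be dropped, as the debiased Lasso of Javanmard and Montanari (2014) shows.

**Proposition 3.6 (No gap for very sparse rows).** *Assume Condition (D), $r>2\kappa$ and $s^2\log p\le\delta^2n$. Then a polynomial-time estimator, which may depend on $\kappa$ and $r$, equals $S_0$ with high probability on $\mathcal V_p$.*

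**Remark 3.2.** When $s^2\log p/n\to\infty$, the instances in Theorems 3.4 and 3.5 contain edges weaker than $\beta$ among the candidate parents. These two theorems therefore do not assert hardness when (A3) holds in every row.

## 4. Proofs of the Upper Bounds

From now on, $C$ and $\eta$ denote positive constants that may depend on $\kappa$, $r$ and the hyperparameters, but not on $\delta$. The same applies to constants in $O(\cdot)$. We take $\delta$ small and then $n$ large. In this section we rescale so that $\kappa^{-1}I\preceq\Sigma\preceq I$. Then $\kappa^{-1}\le d\le1$ and $\|a\|^2\le\kappa$.

### 4.1. Uniform Bounds over Models

We use two standard Gaussian inequalities (see Vershynin, 2012).

- If $P$ is an orthogonal projection of rank at most $v$ and $g$ is standard normal, then $\|Pg\|\le\sqrt v+\sqrt{2x}$ with probability at least $1-e^{-x}$.
- The singular values of a standard Gaussian $n\times v$ matrix lie within $\sqrt v+\sqrt{2x}$ of $\sqrt n$ with probability at least $1-2e^{-x}$.

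Apply the second with $x=(2R+2)L$ and take a union bound. With high probability,

$$
(1-C\delta)\Sigma_T\preceq n^{-1}\mathbf X_T^T\mathbf X_T\preceq(1+C\delta)\Sigma_T\quad\text{for all }T\subseteq\{1,\dots,p\},\ |T|\le2R+1. \tag{4.1}
$$

We work on this event. Since $T$ may contain the last node, all models $S$ satisfy

$$
(1-C\delta)nd\le\mathrm{RSS}(S)\le(1+C\delta)n,\qquad \mathrm{RSS}(S_0)\le(1+C\delta)nd. \tag{4.2}
$$

Put $\ell(S)=n\log\mathrm{RSS}(S)$. As $R\le p^{\delta^2}$, each added variable multiplies the first two factors of (2.1) by $p^{-1-c_2+O(\delta)}$. By (4.2), $\nu_0$ contributes $O(1)$ to a log posterior ratio. Hence

$$
\frac2\alpha\log\frac{\pi(S')}{\pi(S)}=\ell(S)-\ell(S')-\lambda(|S'|-|S|)L+O(\delta L\,|S\triangle S'|). \tag{4.3}
$$

There are at most $p^R$ models, so also $\min_S\pi(S)\ge e^{-Cn}$.

For a model $S\ne S_0$, define

$$
K=S_0\setminus S,\quad M=S\setminus S_0,\quad T=S\cup S_0,\quad k=|K|,\quad m=|M|,
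$$

$$
N=\sqrt n\,\|a_K\|,\quad h=\sqrt{(k+m)L},\quad v_S=(I-P_S)X_Ka_K,\quad \Pi_S=P_T-P_{S\cap S_0}.
$$

The beta-min condition gives $N^2\ge rkL$. For $l\in M$, let $w_l$ be the unit vector along $(I-P_{S\setminus\{l\}})X_l$. Deleting $l$ increases the residual sum of squares by $\langle w_l,Y\rangle^2$.

A plain union bound charges $\log p$ for every false variable, which is too much for sharp constants. The remedy is that only few variables can interact with the true parents. Thresholded covariance graphs serve a related purpose in Jin, Zhang and Zhang (2014).

Join distinct $l,l'<p$ if $|\Sigma_{ll'}|>1/n$. Every degree is at most $n^2$, because the rows of $\Sigma$ have norm at most one. Call a component of the subgraph induced on $T$ *free* if it does not meet $S_0$. Let $F\subseteq M$ be the union of the free components, and let $J$ consist of the smallest index in each of them.

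**Lemma 4.1.** *With high probability, the following hold for all $S\ne S_0$ with $|S|\le R$.*

*(a)* $(1-C\delta)N^2/\kappa\le\|v_S\|^2\le\|X_Ka_K\|^2\le2N^2$.

*(b)* $\|\Pi_S\varepsilon\|\le\sqrt{2d|J|L}+4\delta h$.

*(c)* $|\langle v_S,\varepsilon\rangle|\le C\delta Nh$.

*(d)* $\big(\sum_{l\in M}\langle w_l,Y\rangle^2\big)^{1/2}\le C(\sqrt{|J|L}+N+\delta h)$.

*(e)* $\big(\sum_{l\in J}\langle w_l,Y\rangle^2\big)^{1/2}\le\sqrt{2d|J|L}+C(N+\delta h)$.

*Proof.* Part (a) follows from (4.1), since $v_S=X_Tb$ for a vector $b$ with $b_K=a_K$.

We count the models with given $(k,m,|J|)$. There are at most $n^k$ choices of $K$ and $p^{|J|}$ choices of $J$. The elements of $M\setminus J$ can be listed so that each is adjacent to $S_0\cup J$ or to an earlier element. Each then has at most $2Rn^2\le n^3$ possible values. The count is therefore at most $p^{|J|}n^{3(k+m)}$.

Suppose that each $S$ is assigned a subspace $V(S)$, determined by $X$, of dimension at most $k+m$. Condition on $X$ and use the first Gaussian inequality with $x=|J|L+4(k+m)\log n$. Outside an event of probability at most $\sum_{i\ge1}(i+1)^2n^{-i}=o(1)$,

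$$
\|P_{V(S)}\varepsilon\|\le\sqrt{2d|J|L}+4\delta h\qquad\text{for all }S\neq S_0. \tag{4.4}
$$

We use (4.4) for the range of $\Pi_S$, the span of $v_S$, and the span of $\{w_l:l\in J\}$. The first choice gives (b).

Let $B$ be the block-diagonal part of $\Sigma_T$ with respect to the components of $T$. Its eigenvalues lie in $[\kappa^{-1},1]$, and $\|\Sigma_T-B\|\le2R/n$. By (4.1),

$$
\|n^{-1}X_T^TX_T-B\|\le C\delta. \tag{4.5}
$$

For (c), we may assume $k\ge1$. Put $v^\circ=v_{S\setminus F}$. The model $S\setminus F$ has the same set $K$ and no free components. So (a) and (4.4) give $|\langle v^\circ,\varepsilon\rangle|\le C\delta Nh$.

The vector $v^\circ$ is orthogonal to $X_{S\setminus F}$, and equals $X_{T\setminus F}b$ with $\|b\|\le CN/\sqrt n$. Also $v^\circ-v_S=P_Sv^\circ$. Thus (4.5) yields

$$
\|v^\circ-v_S\|\le Cn^{-1/2}\|X_S^Tv^\circ\|=Cn^{-1/2}\|X_F^TX_{T\setminus F}\,b\|\le C\delta N.
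$$

Both vectors lie in the range of $\Pi_S$, and $\|\Pi_S\varepsilon\|\le Ch$. This proves (c).

Finally, let $G=X_S^TX_S$. Then $w_l=X_SG^{-1}e_l/\{(G^{-1})_{ll}\}^{1/2}$, so the Gram matrix of $(w_l)_{l\in M}$ is the correlation matrix associated with $(G^{-1})_M$. Its norm is at most $C$. By (4.5), $\|nG^{-1}-(B_S)^{-1}\|\le C\delta$, and the $J\times J$ submatrix of $(B_S)^{-1}$ is diagonal. So the Gram matrix of $(w_l)_{l\in J}$ has norm at most $1+C\delta$.

Each $w_l$ lies in the range of $\Pi_S$, and $\langle w_l,Y\rangle=\langle w_l,X_Ka_K\rangle+\langle w_l,\varepsilon\rangle$. Part (d) now follows from (a) and (b). Part (e) follows from (a) and the third choice in (4.4). ∎

### 4.2. Proof of Theorem 3.1(1)

We have $\mathrm{RSS}(S)=\|v_S\|^2+2\langle v_S,\varepsilon\rangle+\|(I-P_S)\varepsilon\|^2$, and

$$
\|(I-P_S)\varepsilon\|^2\ge\|(I-P_T)\varepsilon\|^2\ge\mathrm{RSS}(S_0)-\|\Pi_S\varepsilon\|^2.
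$$

Use Lemma 4.1(a)–(c), together with $2Nh\le N^2+h^2$, $|J|\le m$ and $N^2\ge rkL$. This gives

$$
\mathrm{RSS}(S)-\mathrm{RSS}(S_0)\ge x:=(rk/\kappa-2dm)L-C\delta h^2 .
$$

Here $|x|\le Ch^2\le C\delta^2n$. By (4.2) and $d\le1$,

$$
\ell(S)-\ell(S_0)\ge x/d-C\delta|x|\ge(rk/\kappa-2m)L-C\delta h^2.
$$

Substitution in (4.3) yields

$$
\frac2{\alpha L}\log\frac{\pi(S)}{\pi(S_0)}\le-k(r/\kappa-\lambda-C\delta)-m(\lambda-2-C\delta).
$$

Both brackets are positive, so $S_0$ is the unique mode.

If $c_2>\alpha$, then $\alpha(\lambda-2)/2=1+c_2-\alpha>1$. Hence $\pi(S)/\pi(S_0)\le p^{-\eta k-(1+\eta)m}$. At most $p^{\delta^2k+m}$ models have given $(k,m)$, so the sum over $S\ne S_0$ tends to zero. ∎

### 4.3. Proof of Theorem 3.2

We show that every wrong model has an improving move. The division into two cases follows the forward–backward analysis of Zhang (2011), and Lemma 4.1 supplies the sharp constants.

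**Lemma 4.2.** *Let $r>\lambda\kappa^2$. With high probability, every model $S\ne S_0$ admits a move to a model $g(S)$ of one of the following types.*

1. *Add an element of $K$, with $\pi(g(S))\ge p^\eta\pi(S)$.*
2. *Delete an element of $M$, with $\pi(g(S))\ge p^{1+c_2-\alpha-C\delta^{1/4}}\pi(S)$.*
3. *Delete an element of $M$, reaching $S^-$, and then add an element of $K$, with $\pi(g(S))\ge p^2\pi(S)$ and $\pi(S^-)\ge e^{-Cn/R}\pi(S)$.*

*Proof.* First suppose $N^2<\delta mL$. Then $m\ge1$, $k\le m$ and $N+\delta h\le C\sqrt{\delta mL}$.

If $|J|\ge\sqrt\delta\,m$, Lemma 4.1(e) gives an $l\in J$ with

$$
|\langle w_l,Y\rangle|\le\sqrt{2dL}+C\delta^{1/4}\sqrt L.
$$

Otherwise Lemma 4.1(d) gives an $l\in M$ with $|\langle w_l,Y\rangle|\le C\delta^{1/4}\sqrt L$. In either case, by (4.2),

$$
\ell(S\setminus\{l\})-\ell(S)\le\frac{n\langle w_l,Y\rangle^2}{\mathrm{RSS}(S)}\le(2+C\delta^{1/4})L.
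$$

By (4.3), this is a move of type 2.

Now suppose $N^2\ge\delta mL$. Then $k\ge1$ and $h\le CN/\sqrt\delta$. Lemma 4.1(a) and (c) give

$$
\sum_{l\in K}a_l\langle X_l,(I-P_S)Y\rangle=\|v_S\|^2+\langle v_S,\varepsilon\rangle\ge(1-C\sqrt\delta)N^2/\kappa .
$$

Since $\|a_K\|_1\le N\sqrt{k/n}$, some $l\in K$ satisfies

$$
\langle X_l,(I-P_S)Y\rangle^2\ge(1-C\sqrt\delta)\frac{nN^2}{\kappa^2k}.
$$

Adding $l$ lowers the residual sum of squares by at least this quantity divided by $\|X_l\|^2$. Both $\|X_l\|^2$ and $\mathrm{RSS}(S)$ are at most $(1+C\delta)n$. Therefore

$$
\ell(S)-\ell(S\cup\{l\})\ge(1-C\sqrt\delta)\frac{N^2}{\kappa^2k}\ge(1-C\sqrt\delta)\frac{rL}{\kappa^2}. \tag{4.6}
$$

If $|S|<R$, this is a move of type 1.

If $|S|=R$, then $m\ge R/2$ and $k\le2\delta^2m$. By Lemma 4.1(d), deleting a suitable element of $M$ gives a model $S^-$ with

$$
\ell(S^-)-\ell(S)\le C(N^2/m+L)\le Cn/R.
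$$

This proves the bound on $\pi(S^-)$. Inequality (4.6) applies to $S^-$, which has the same $K$ and a smaller $m$. Moreover, $N^2/m\le2\delta^2N^2/k$ and $L\le2\delta N^2/k$. The two steps together thus give

$$
\frac2\alpha\log\frac{\pi(g(S))}{\pi(S)}\ge\frac{N^2}{2\kappa^2k}\ge\frac{L}{4\kappa^2\delta}\ge\frac{4L}\alpha,
$$

which is a move of type 3. ∎

*Proof of Theorem 3.2.* Away from $S_0$, each step of local search multiplies $\pi$ by at least a fixed positive power of $p$. At $S_0$ the search stops, by Theorem 3.1(1). Since $\min_S\pi(S)\ge e^{-Cn}$, part 1 follows.

Part 2 uses a variant of the path arguments of Yang, Wainwright and Jordan (2016) and Zhou and Chang (2023). A model $S'$ has at most $s$, $p$ and $sp$ preimages under moves of the three types. Since $s\le p^{\delta^2}$ and $c_2>\alpha$,

$$
\sum_{S\ne S_0:\ g(S)=S'}\pi(S)\le\pi(S')/4.
$$

Set $g(S_0)=S_0$, and let $f$ be a function with $f(S_0)=0$. In $L^2(\pi)$ we have $\|f\circ g\|\le\|f\|/2$, and so $\|f\|\le2\|f-f\circ g\|$. Hence

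$$
\mathrm{Var}_\pi f\le4\sum_S\pi(S)\{f(S)-f(g(S))\}^2. \tag{4.7}
$$

Both sides are unchanged by adding a constant, so (4.7) holds for all $f$.

Under the lazy sampler, the stationary flow between neighboring models $S,S'$ is at least $\min\{\pi(S),\pi(S')\}/(4p)$. The path from $S$ to $g(S)$ has at most two edges, each with flow at least $e^{-Cn/R}\pi(S)/(4p)$. An edge lies on at most $p$ such paths, because the path starts at the smaller endpoint or at a one-element extension of it.

By (4.7), the inverse spectral gap is therefore at most $32p^2e^{Cn/R}$. For a lazy reversible chain, $t_{\rm mix}\le\lceil\mathrm{gap}^{-1}\log(4/\min_S\pi(S))\rceil$ (Levin and Peres, 2017, Chapter 12). Since $\log n\le L\le n/R$, part 2 follows. ∎

### 4.4. Proof of Proposition 3.6

Let $\widehat a$ minimize $\|Y-Xb\|^2/(2n)+4\sqrt{L/n}\,\|b\|_1$. When $sL/n$ is small in terms of $\kappa$, the Gaussian design satisfies the restricted eigenvalue condition with high probability (Raskutti, Wainwright and Yu, 2010). The standard Lasso bound then gives $\|\widehat a-a\|_1\le Cs\sqrt{L/n}$ with high probability (Bickel, Ritov and Tsybakov, 2009).

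Put $\widehat\Sigma=X^TX/n$. Let $\omega_l$ minimize $\omega^T\widehat\Sigma\omega$ subject to $\|\widehat\Sigma\omega-e_l\|_{\max}\le C_0\sqrt{L/n}$. For large $C_0=C_0(\kappa)$, Bernstein's inequality shows that, with high probability and for all $l$, the $l$th column of the inverse population covariance of $X$ is feasible and has objective value at most $(1+C\delta)\kappa$.

Define $\widetilde a_l=\widehat a_l+\omega_l^TX^T(Y-X\widehat a)/n$. Then

$$
\widetilde a_l-a_l=\omega_l^TX^T\varepsilon/n-(\widehat\Sigma\omega_l-e_l)^T(\widehat a-a).
$$

The second term is at most $CsL/n\le C\delta\sqrt{L/n}$ in absolute value. Given $X$, the first is centered normal with variance at most $(1+C\delta)\kappa/n$. As $s\le p^{\delta^2}$, with high probability

$$
\max_l|\widetilde a_l-a_l|\le(\sqrt{2\kappa}+C\delta)\sqrt{L/n},\qquad \max_{l\in S_0}|\widetilde a_l-a_l|\le C\delta\sqrt{L/n}.
$$

Thresholding $|\widetilde a_l|$ at $\frac12(\sqrt{2\kappa}+\sqrt r)\sqrt{L/n}$ recovers $S_0$. ∎

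## 5. Proofs of the Lower Bounds

### 5.1. A Family with Small Marginal Correlations

Fix constants $\kappa^{-1}<\mu_0<\mu_1<1$. In each proof they will be taken sufficiently close to $\kappa^{-1}$, before $\delta$ is chosen. Put $\theta=1-\mu_0$ and $\rho=\mu_1\beta$.

For an $s$-subset $H$ of $\{1,\dots,p-1\}$, let $u=1_H/\sqrt s$. Let $P_H$ be the law of the data

$$
Y\sim N_n(0,I_n),\qquad X=W+\rho\,Y1_H^T, \tag{5.1}
$$

where the rows of $W$ are independent $N_{p-1}(0,I-\theta uu^T)$ vectors, independent of $Y$.

**Lemma 5.1.** *After a rescaling that does not depend on $H$, the law $P_H$ comes from $\mathcal V_p^*$ and has $S_0=H$. If $s^2L\le\delta^2n$, it satisfies (A3) in every row.*

*Proof.* The design covariance is $I-(1-\mu)uu^T$, where $\mu=\mu_0+s\rho^2$. By (D), $s\rho^2\le r\delta^4$, so $\mu\le\mu_1$. The eigenvalues of the joint covariance lie in $[\mu_0-\rho\sqrt s,\ 1+\rho\sqrt s]$. The endpoints have ratio at most $\kappa$ for small $\delta$. The regression vector is $a=(\rho/\mu)1_H$, and $\rho/\mu\ge\beta$.

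Variables outside $H\cup\{p\}$ are isolated. The $i$th variable of $H$ has coefficient

$$
-\frac{1-\mu}{s-(1-\mu)(i-1)}
$$

on each earlier variable of $H$. Thus (A2) and (A4) hold. These coefficients have absolute value at least $(1-\mu_1)/s$, which exceeds $\beta$ if $s^2L\le\delta^2n$. ∎

The marginal covariance of a parent with $Y$ is $\rho\approx\beta/\kappa$. The next lemma shows that small models gain no more than this suggests.

**Lemma 5.2.** *Under $P_H$, with high probability, every model $S$ with $i=|S\cap H|$ and $m=|S\setminus H|$ satisfies*

$$
\frac2{\alpha L}\log\frac{\pi(S)}{\pi(\emptyset)}\le i\Big\{\frac{r\mu_1^2}{1-(1-\mu)i/s}-\lambda+C\delta\Big\}-m(\lambda-2-C\delta).
$$

*Proof.* Let $U=S\cap H$, and write the population regression on $U$ as $Y=X_Ub_U+e_U$. Its explained variance is

$$
\sigma_U^2=\frac{i\rho^2}{1-(1-\mu)i/s}\le\frac{CiL}{n}.
$$

The vector $e_U$ is independent of $X_S$, and its entries are independent centered normal with variance at most one. Take union bounds over at most $n^i$ sets $U$ and $n^ip^m$ sets $S$. With high probability, for all $S$,

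$$
\|P_Ue_U\|\le3\delta\sqrt{iL},\qquad \|(P_S-P_U)e_U\|\le\sqrt{2mL}+3\delta\sqrt{(i+m)L}.
$$

The scale-free bound (4.1) gives $\|X_Ub_U\|^2\le(1+C\delta)n\sigma_U^2$ and $\|Y\|^2\ge(1-C\delta)n$. Hence

$$
\|P_SY\|^2=\|X_Ub_U+P_Ue_U\|^2+\|(P_S-P_U)e_U\|^2\le n\sigma_U^2+2mL+C\delta(i+m)L.
$$

This is at most $C\delta^2n$. It follows that

$$
\ell(\emptyset)-\ell(S)=-n\log\big(1-\|P_SY\|^2/\|Y\|^2\big)\le(1+C\delta)\|P_SY\|^2.
$$

Now apply (4.3), using $n\rho^2=r\mu_1^2L$. ∎

### 5.2. Proofs of Theorem 3.1(2), Theorem 3.1(3) and Theorem 3.3

*Proof of Theorem 3.1(2).* Choose $\mu_0,\mu_1$ with $r\mu_1^2/\mu_0<\lambda$, and use (5.1) with $1$ in place of $s$. Lemma 5.2 with $S=H$ gives $\pi(S_0)\le p^{-\eta}$ with high probability. ∎

*Proof of Theorem 3.1(3).* Choose $\mu_0$ with $r\mu_0<2$. Let the predictors be independent $N(0,\mu_0)$. Under $P_l$, let the response have variance one and the single parent $l$, with coefficient $\beta$. The eigenvalues lie in $[\mu_0-\beta,1+\beta]$, so these laws come from $\mathcal V_p^*$ after a common rescaling. Under $Q$, let the response be independent standard normal.

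Under $P_l$, the log likelihood ratio against $Q$ has mean $-\frac n2\log(1-\mu_0\beta^2)\le(1-2\eta)L$ and variance $n\mu_0\beta^2\le rL$. By Chebyshev's inequality, it exceeds $(1-\eta)L$ with probability $o(1)$. Therefore

$$
P_l(\widehat S=\{l\})\le o(1)+p^{1-\eta}Q(\widehat S=\{l\}).
$$

The average over $l<p$ tends to zero. ∎

*Proof of Theorem 3.3.* Choose $\mu_1$ with $r\mu_1^2<\lambda$, and take any $P_H$. Since $c_2>\alpha$, Lemma 5.2 gives

$$
\pi(S)/\pi(\emptyset)\le p^{-2\eta i-(1+2\eta)m}\qquad\text{whenever }|S|\le\delta s.
$$

Summing over at most $p^{\delta^2i+m}$ models for each $(i,m)$ shows that $\pi(|S|=j)\le p^{-\eta j}\pi(\emptyset)$ for $1\le j\le\delta s$. Thus the set $\mathcal B=\{S:\delta s/2\le|S|\le\delta s\}$ satisfies $\pi(\mathcal B)\le p^{-cs}\pi(\emptyset)$ with $c=\eta\delta/3$.

Invariance of $\pi$ gives $\pi(\emptyset)\Pr(S^{(t)}\in\mathcal B\mid\mathbf X)\le\pi(\mathcal B)$ for every $t$. When the chain first reaches size at least $\delta s/2$, it is in $\mathcal B$. A union bound over $t\le t_0$ proves the first claim.

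If $r>\lambda\kappa$, then $\pi(S_0)>3/4$ with high probability, by Theorem 3.1(1). At any time up to $p^{cs}/4$, the sampler is at $S_0$ with probability at most $1/4$. This proves the mixing bound. The final claim is in Lemma 5.1. ∎

### 5.3. Proofs of Theorems 3.4 and 3.5

Both proofs use the truncated second moment method for sparse normal means (Ingster, 1997; see also Donoho and Jin, 2004). Since $r<2\kappa^2$, we can choose $\mu_1$ and $\eta$ with $r\mu_1^2<2(1-3\eta)$. Put

$$
z=X^TY/\|Y\|,\qquad \zeta=\rho\|Y\|,\qquad z_*=\sqrt{2(1-3\eta)L}.
$$

The event $\mathcal Y=\{\|Y\|\le(1+\delta)\sqrt n\}$ has probability tending to one. On it, $z_*-\zeta\ge2\delta\sqrt L$. Fix $Y\in\mathcal Y$, and for a set $B$ of indices define

$$
\tau_B(z)=\prod_{l\in B}e^{\zeta z_l-\zeta^2/2}\,\mathbf 1\{z_l\le z_*\}.
$$

We need three facts.

- **(F1)** Among at most $p^{\delta^2}$ normal variables with mean $\zeta$ and variance at most one, some variable exceeds $z_*$ with probability at most $p^{-\delta^2}$.
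- **(F2)** If $z$ is standard normal, then $\mathbb E\,\tau_B\tau_{B'}\le p^{(1-3\eta)|B\cap B'|}$. Indeed, each factor has mean at most one and is bounded by $e^{z_*^2/2}$.
- **(F3)** Let $B,B'$ be independent uniform $b$-subsets of a set with at least $p/2$ elements, where $b\le p^{\delta^2}$. Then $\Pr(|B\cap B'|=m)\le(2b^2/p)^m\le p^{-(1-\eta)m}$.

*Proof of Theorem 3.4.* Take the $n\times q$ data matrix of $\mathrm{NS}(n,q,s,\theta)$ with $\theta=1-\mu_0$. Append $p-1-q$ independent standard normal columns, and permute all columns uniformly. Call the result $W$. Let $H$ be the new positions of the planted set, and let $B$ be the positions of the other $q-s$ original columns. The algorithm knows $H\cup B$. It draws $Y\sim N_n(0,I_n)$ and forms

$$
X=W+\rho\,Y1_{H\cup B}^T. \tag{5.2}
$$

We claim that, given $H$, the law of $(X,Y)$ is within $o(1)$ of $P_H$ in total variation.

Under (5.1) and (5.2), the pair $(Y,X_H)$ has the same law. Condition on it, with $Y\in\mathcal Y$. Under (5.1), the remaining columns are independent standard normal. Under (5.2), a uniform $(q-s)$-subset $B$ of them is shifted by $\rho Y$. The likelihood ratio is

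$$
\Lambda=\mathbb E_B\prod_{l\in B}e^{\zeta z_l-\zeta^2/2}\ \ge\ \widetilde\Lambda:=\mathbb E_B\,\tau_B(z).
$$

Under (5.1), fact (F1) gives $\mathbb E\widetilde\Lambda\to1$. Facts (F2) and (F3) give $\mathbb E\widetilde\Lambda^2\le1+\sum_{m\ge1}p^{-2\eta m}$. Consequently, uniformly in $Y\in\mathcal Y$,

$$
\mathbb E|\Lambda-1|\le\mathbb E(\Lambda-\widetilde\Lambda)+\mathbb E|\widetilde\Lambda-1|\to0.
$$

This proves the claim. Rescale the data as in Lemma 5.1, apply $\widehat S$, and undo the permutation. The success probability is as stated. The last assertion follows by taking $q=n^2$. ∎

*Proof of Theorem 3.5.* Let $Q$ make all entries of $(X,Y)$ independent standard normal, and let $P$ be the uniform mixture of the laws $P_H$. After the common rescaling in Lemma 5.1, all these laws come from $\mathcal V_p^*$. We use a conditional low-degree calculation, an approach due to Bandeira et al. (2022).

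Given $Y$, rotate $\mathbb R^n$ so that $Y/\|Y\|$ is the first coordinate vector. This transforms $X$ into the row $z^T$ and a matrix $W'$ with $n-1$ rows. For fixed $(Y,z)$, the function $f$ is a polynomial of degree at most $D_*$ in $W'$.

Under $P_H$ and given $Y$, we have $z\sim N(\zeta1_H,I-\theta uu^T)$. Independently, the rows of $W'$ are independent $N(0,I-\theta uu^T)$ vectors. Let $\phi_H(z)$ and $\psi_H(W')$ be their densities with respect to standard Gaussian laws. Let $\psi_H^{\le}$ be the orthogonal projection of $\psi_H$ onto polynomials of degree at most $D_*$. Define

$$
G_H=\mathcal Y\cap\Big\{\max_{l\in H}z_l\le z_*\Big\},\qquad \Lambda=\mathbb E_H\big[\mathbf 1_{G_H}\,\phi_H\,\psi_H^{\le}\big].
$$

Regard $P$ also as the joint law of $H$ and the data. Then $\mathbb E_P[f\mathbf 1_{G_H}]=\mathbb E_Q[f\Lambda]$, and (F1) gives $\mathbb E_Q\Lambda=P(G_H)\to1$.

We now bound $\mathbb E_Q\Lambda^2$. Let $m=|H\cap H'|$. For one row $w$, the likelihood ratio has the expansion

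$$
\sum_{i\ge0}\frac{(-\theta)^i(2i-1)!!}{(2i)!}\,\mathrm{He}_{2i}(u^Tw)
$$

in monic Hermite polynomials. The degree-$2i$ terms for $H$ and $H'$ have inner product $4^{-i}\binom{2i}{i}x^i$, where $x=(\theta m/s)^2$. These are the terms of the series of $(1-x)^{-1/2}$. Multiplying over the rows shows that $\mathbb E_Q\psi_H^\le\psi_{H'}^\le$ is the series of $(1-x)^{-(n-1)/2}$ truncated at order $D_*/2$, as in Bandeira, Kunisky and Wein (2020).

Since $D_*\le n$, the coefficient of $x^i$ is at most $n^i/i!\le(nD_*)^i/(2i)!$ for $i\le D_*/2$. Taking $\delta\le\eta$, we obtain

$$
0\le\mathbb E_Q\psi_H^\le\psi_{H'}^\le\le\exp\big(m\sqrt{nD_*}/s\big)\le p^{\eta m}. \tag{5.3}
$$

If $m=0$, then $\mathbb E_Q\phi_H\phi_{H'}=1$, because the two densities depend on disjoint coordinates of $z$. In general, the $N(0,I-\theta uu^T)$ density is at most $\mu_0^{-1/2}$ times the standard normal density. Hence $\mathbf 1_{G_H}\phi_H\le\mu_0^{-1/2}\mathbf 1_{\mathcal Y}\tau_H$. Combining (F2), (F3) and (5.3),

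$$
\mathbb E_Q\Lambda^2\le1+\mu_0^{-1}\sum_{m\ge1}p^{-(1-\eta)m}\,p^{(1-3\eta)m}\,p^{\eta m}=1+o(1).
$$

Thus $\mathbb E_Q(\Lambda-1)^2\to0$.

Subtract a constant from $f$ so that $\mathbb E_Qf=0$. Two applications of the Cauchy–Schwarz inequality give

$$
P(G_H)\,|\mathbb E_Pf|\le|\mathbb E_Q[f(\Lambda-1)]|+|\mathrm{Cov}_P(f,\mathbf 1_{G_H})|\le o(1)\Big\{(\mathrm{Var}_Qf)^{1/2}+(\mathrm{Var}_Pf)^{1/2}\Big\}.
$$

Since $P(G_H)\to1$, the proof is complete. ∎
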